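\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof of the Li--Elia Upper Bound on the Capacity of Gaussian Channels with Noisy Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an additive Gaussian channel whose output is fed back through independent additive Gaussian noise. Li and Elia bounded its $n$-block capacity by a determinant maximization. For stationary noises with spectral densities, they showed that this bound tends to a spectral expression that bounds the Shannon capacity. We give a short, self-contained proof of these results. The forward noise covariance is exactly an average of matrices diagonal in shifted Fourier bases. Jensen's and Hadamard's inequalities then turn each $n$-block linear scheme into an explicit spectrum and finite filter. The capacity bound follows without stationarization, entropy rates or Toeplitz asymptotics.
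\end{abstract}

\section{Introduction}
A message $M$ is to be sent over the real channel
\[
Y_i=X_i+W_i,\qquad i=1,2,\dots,
\]
while the transmitter observes, with unit delay,
\[
Z_i=Y_i+V_i,\qquad i=1,2,\dots.
\]
The noises $W$ and $V$ are zero-mean Gaussian processes, and $M,W,V$ are independent. The vectors $W^n$ and $V^n$ have covariances $\bK_w>0$ and $\bK_v\geq0$. An encoder chooses $X_i$ as a function of $(M,Z^{i-1})$, subject to $\sum_{i=1}^n\E X_i^2\leq nP$ for a given $P>0$. When the noises are stationary with power spectral densities, we call these densities $w$ and $v$. We write $\av{f}=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)\,d\theta$.

Without feedback, the capacity of the stationary channel is found by water-filling on $w$ \cite{shannon}. For perfect feedback ($V=0$), Cover and Pombra \cite{cp} expressed the $n$-block capacity as a determinant maximization, and Kim \cite{kim05,kim10} found its limit in spectral form. For noisy feedback, the rates of linear schemes were bounded in \cite{chance,le-isit}. Li and Elia \cite{le} then treated arbitrary encoders. Their main result is that, in the stationary case, their $n$-block bound $\bar C_n$ converges to
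\begin{equation}\label{eq:spec}
\bar C=\sup_{s,b}R(s,b),\qquad
R(s,b)=\frac12\av{\log\frac{s+|1+b|^2w}{w}},
\end{equation}
and that the capacity is at most $\bar C$. Here $s$ is a power spectral density, $b$ is a strictly causal filter, and
\begin{equation}\label{eq:specpower}
\av{s+|b|^2(w+v)}\leq P.
\end{equation}
For $v=0$ this is Kim's formula.

The central step is the inequality $\bar C_n\leq\bar C$. The only earlier proof that we know is Kim's argument \cite[Sec.~2]{kim05}, \cite{kim10}, whose adaptation to noisy feedback is sketched in \cite{le}. Recent work on Kim's formula \cite{fs,sxh} takes it as a starting point. The argument has five stages:
\begin{enumerate}
\item repeat a block scheme indefinitely and prove a superadditivity inequality;
\item shift time at random and control the edge effects;
\item replace the resulting process by a Gaussian one with the same covariance;
\item check that strict causality survives, so that a filter can be extracted;
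\item pass to entropy rates and apply the Szeg\H{o}--Kolmogorov--Krein theorem.
\end{enumerate}

In this paper, one calculation with $n\times n$ matrices (Lemma~\ref{lem:key}) replaces all five stages. We write down the pair $(s,b)$, and we compare its value with that of the block scheme by one use of Jensen's inequality and one of Hadamard's. This calculation is our contribution. The remaining steps adapt known arguments, which we credit and give in full. Our Theorems 1--4 are those of \cite{le}, with the same numbering. The spectral densities need not be bounded, continuous or bounded away from zero. No result of \cite{cp,kim05,kim10,le} is assumed.

Notations: $X^n$ is the column vector $(X_1,\dots,X_n)^T$. Bold capitals are matrices, of size $n\times n$ unless indicated otherwise, and $*$ is the conjugate transpose. Matrix inequalities refer to the positive semidefinite order. Functions of $\theta$ have period $2\pi$. A \emph{spectrum} is an even, nonnegative, integrable function of $\theta$. The base of $\log$ is $2$.

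\section{Preliminaries}
We use the elementary properties of entropy, Fano's inequality, and the following two facts \cite{ct}. First, a random vector with second-moment matrix $\bK$ has differential entropy at most $\frac12\log\big((2\pi e)^n\det\bK\big)$, with equality if it is zero-mean Gaussian. Second, the determinant of a Hermitian positive semidefinite matrix is at most the product of its diagonal entries in any orthonormal basis (Hadamard's inequality).

A stationary process with spectrum $f$ has the Toeplitz covariance $\bT_n(f)$, whose $(k,l)$ entry is $\av{fe^{-i(k-l)\theta}}$. This matrix is positive definite unless $f=0$ almost everywhere. Put
\[
\phi(\theta)=\frac1{\sqrt n}\big(e^{-i\theta},\dots,e^{-in\theta}\big)^T,
\qquad \theta_j=\theta+\frac{2\pi j}{n}.
\]
For each $\theta$, the vectors $\phi(\theta_0),\dots,\phi(\theta_{n-1})$ form an orthonormal basis of $\mathbb C^n$. Let
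\begin{equation}\label{eq:D}
\bD_f(\theta)=\sum_{j=0}^{n-1}f(\theta_j)\,\phi(\theta_j)\phi(\theta_j)^*
\end{equation}
be the matrix that is diagonal in this basis, with eigenvalues $f(\theta_j)$. It is familiar in signal processing as the spectral density matrix of the process cut into blocks of length $n$. We need only the following identity.

\begin{lemma}\label{lem:avg}
The function $\bD_f$ has period $2\pi/n$, and $\av{\bD_f}=n\av{f\phi\phi^*}=\bT_n(f)$.
\end{lemma}
\begin{proof}
A shift by $2\pi/n$ permutes the terms of \eqref{eq:D} cyclically. In particular, all terms have the same average. The $(k,l)$ entry of $n\phi\phi^*$ is $e^{-i(k-l)\theta}$.
\end{proof}

The next lemma is due to Diggavi and Cover \cite[Lemma II.3]{dc}; see also \cite{kk}.

\begin{lemma}\label{lem:convex}
For fixed $\bQ\geq0$, the function $\bK\mapsto\log\det(\bK+\bQ)-\log\det\bK$ is convex on the Hermitian matrices $\bK>0$.
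\end{lemma}
\begin{proof}
Write $\bQ=\sum_r q_rq_r^*$. Differentiating $\ln\det(\bK+t\bQ)$ in $t$ gives
\[
\ln\det(\bK+\bQ)-\ln\det\bK=\sum_r\int_0^1q_r^*(\bK+t\bQ)^{-1}q_r\,dt.
\]
Each integrand equals $\max_x\{2\re(x^*q_r)-x^*(\bK+t\bQ)x\}$, a maximum of affine functions of $\bK$.
\end{proof}

Last, we recall Szeg\H{o}'s limit theorem \cite{gs}. It serves to identify the limit of $\bar C_n$ and is not needed for the capacity bound. The Appendix derives it from Lemma~\ref{lem:avg}.

\begin{lemma}\label{lem:szego}
If $f$ is a spectrum with $\av f>0$, then $\frac1n\log\det\bT_n(f)\to\av{\log f}\in[-\infty,\infty)$.
\end{lemma}

\section{An Upper Bound on the N-block Capacity}
Stationarity is not assumed in this section. We first compare the $n$-block capacity with a conditional directed information, and then maximize the latter.

\begin{definition}[\cite{le}]
With $I(X^n\to Y^n|V^n)=\sum_{i=1}^nI(X^i;Y_i|Y^{i-1},V^n)$, let
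\[
C_n=\sup\frac1nI(M;Y^n),\qquad \bar C_n=\sup\frac1nI(X^n\to Y^n|V^n).
\]
The suprema run over all messages and encoders that meet the power constraint. As in \cite{cp,le}, the message may be continuous here, for example a Gaussian vector.
\end{definition}

Put $U=W+V$. Since $Z_i=X_i+U_i$, induction on $i$ shows that the encoders are exactly the rules that make each $X_i$ a function of $(M,U^{i-1})$.

\begin{theorem}\label{thm:1}
For every $n$, $C_n\leq\bar C_n$.
\end{theorem}
\begin{proof}
Each of the tuples $(M,Y^{i-1},V^n)$ and $(X^i,Y^{i-1},V^n)$ determines $(X_i,W^{i-1})$ and is determined by $(M,V^n,W^{i-1})$. Since $(M,V^n)$ is independent of $W$, the entropy of $Y_i$ given either tuple is $h(W_i|W^{i-1})$. Summing over $i$ gives
\begin{equation}\label{eq:info}
I(M;Y^n|V^n)=h(Y^n|V^n)-h(W^n)=I(X^n\to Y^n|V^n).
\end{equation}
Finally, $I(M;Y^n)\leq I(M;Y^n,V^n)=I(M;Y^n|V^n)$.
\end{proof}

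Call a pair of real matrices $(\bK_s,\bB)$ \emph{feasible} if $\bK_s\geq0$, $\bB$ is strictly lower triangular, and
\begin{equation}\label{eq:power}
\tr\big(\bK_s+\bB(\bK_w+\bK_v)\bB^T\big)\leq nP.
\end{equation}

\begin{theorem}\label{thm:2}
$\bar C_n$ is the maximum, over feasible pairs, of
\begin{equation}\label{eq:block}
R_n(\bK_s,\bB)=\frac1{2n}\log\frac{\det\big(\bK_s+(\bI+\bB)\bK_w(\bI+\bB)^T\big)}{\det\bK_w}.
\end{equation}
\end{theorem}
\begin{proof}
We carry out the reduction of Cover and Pombra \cite{cp} by regressing the input of an arbitrary encoder on $U^n$. By Cholesky factorization, $U^n=\bL\xi^n$, where $\bL$ is invertible and lower triangular and $\xi^n$ is standard Gaussian. Define
\[
\bB=\E[X^n(\xi^n)^T]\,\bL^{-1},\qquad S^n=X^n-\bB U^n,\qquad \bK_s=\E[S^n(S^n)^T].
\]
For $j\geq i$, the variable $\xi_j$ is independent of $(M,U^{i-1})$, so $\E X_i\xi_j=0$. Hence $\bB$ is strictly lower triangular. By construction $S^n$ is orthogonal to $U^n$. Thus the left side of \eqref{eq:power} equals $\sum_i\E X_i^2$, and the pair is feasible.

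The vector $S^n$ is a function of $(M,U^n)$, and $\E[W^n|M,U^n]=\E[W^n|U^n]$ is linear in $U^n$. Therefore $S^n$ is also orthogonal to $W^n$. So the second-moment matrix of
\[
Y^n-\bB V^n=S^n+(\bI+\bB)W^n
\]
is the matrix in the numerator of \eqref{eq:block}. By \eqref{eq:info} and the Gaussian entropy bound,
\[
I(X^n\to Y^n|V^n)\leq h(Y^n-\bB V^n)-h(W^n)\leq nR_n(\bK_s,\bB).
\]

Conversely, given a feasible pair, take $M=S^n\sim N(0,\bK_s)$ and $X^n=S^n+\bB U^n$. Then $Y^n-\bB V^n$ is zero-mean Gaussian and independent of $V^n$, so both inequalities are equalities. The maximum exists because $R_n$ is continuous and the feasible set is compact.
\end{proof}

For completeness we record the convex form of this problem, found in \cite{le-isit,le}. It is not used below, and its proof is in the Appendix.

\begin{corollary}\label{cor}
If $\bK_v>0$, then $\bar C_n$ is the maximum of the concave function
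\[
\frac1{2n}\log\det\begin{bmatrix}\bK_v^{-1}&\bB^T\\ \bB&\bH\end{bmatrix}-\frac1{2n}\log\det(\bK_v^{-1}\bK_w)
\]
over symmetric $\bH$ and strictly lower triangular $\bB$ such that
\[
\tr(\bH-\bB\bK_w-\bK_w\bB^T-\bK_w)\leq nP,\qquad
\begin{bmatrix}\bH&\bI+\bB&\bB\\ \bI+\bB^T&\bK_w^{-1}&0\\ \bB^T&0&\bK_v^{-1}\end{bmatrix}\geq0.
\]
\end{corollary}

\section{An Upper Bound on the Capacity}
From now on the noises are stationary with spectra $w$ and $v$, so that $\bK_w=\bT_n(w)$ and $\bK_v=\bT_n(v)$. A \emph{finite filter} is a polynomial $\sum_{k=1}^db_ke^{ik\theta}$ with real coefficients. A \emph{strictly causal filter} is a limit of finite filters in the norm $\av{|\cdot|^2(w+v)}^{1/2}$. Thus its output is a mean-square limit of linear combinations of past values of $U$. Remark~\ref{rem:class} shows that the other usual conventions give the same $\bar C$. A spectrum $s$ and a strictly causal filter $b$ form a \emph{feasible} pair if they satisfy \eqref{eq:specpower}.

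If $\av{\log w}=-\infty$, the pair $(s,b)=(P,0)$ gives $\bar C=\infty$, where $P/0$ is read as $\infty$. Otherwise $w>0$ almost everywhere, and $R(s,b)$ is well defined in $[-\infty,\infty)$ for every feasible pair.

The following lemma is the main step.

\begin{lemma}\label{lem:key}
Suppose that $\av{\log w}>-\infty$, and let $(\bK_s,\bB)$ be feasible. With $\bD=\bD_w$, define the functions
\begin{equation}\label{eq:pair}
b=\phi^*\bB\phi,\qquad s=\phi^*(\bK_s+\bB\bD\bB^T)\phi-|b|^2w.
\end{equation}
Then $b$ is a finite filter of degree less than $n$, the pair $(s,b)$ is feasible, and $R_n(\bK_s,\bB)\leq R(s,b)$.
\end{lemma}
\begin{proof}
\emph{Feasibility.} We have $b(\theta)=\frac1n\sum_{k>l}B_{kl}e^{i(k-l)\theta}$, which has the stated form. The function $s$ is nonnegative because $\bD\geq w\phi\phi^*$. It is even because replacing $\theta$ by $-\theta$ conjugates $\phi$ and $\bD$.

Since $\bD(\theta_j)=\bD(\theta)$, the values of $s+|b|^2w$ at $\theta_0,\dots,\theta_{n-1}$ add up to $\tr(\bK_s+\bB\bD(\theta)\bB^T)$. Also $|b|\leq\|\bB\phi\|$. Lemma~\ref{lem:avg} now gives
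\[
n\av{s+|b|^2w}=\tr(\bK_s+\bB\bK_w\bB^T),\qquad
n\av{|b|^2v}\leq n\av{v\|\bB\phi\|^2}=\tr(\bB\bK_v\bB^T).
\]
Adding these and using \eqref{eq:power}, we obtain \eqref{eq:specpower}.

\emph{Rate.} Put $\bA=\bI+\bB$. Since $\det\bA=1$, the nonnegative function
\[
F(\bK)=\log\frac{\det(\bK_s+\bA\bK\bA^T)}{\det\bK}
=\log\frac{\det(\bA^{-1}\bK_s\bA^{-T}+\bK)}{\det\bK}
\]
is convex by Lemma~\ref{lem:convex}. Since $\bD\phi=w\phi$,
\begin{equation}\label{eq:diag}
\phi^*(\bK_s+\bA\bD\bA^T)\phi=s+|b|^2w+(1+2\re b)w=s+|1+b|^2w.
\end{equation}
Call this function $y$. Then
\[
2nR_n(\bK_s,\bB)
\overset{(a)}{=}F\big(\av{\bD}\big)
\overset{(b)}{\leq}\av{F(\bD)}
\overset{(c)}{\leq}\av{\sum_{j=0}^{n-1}\log\frac{y(\theta_j)}{w(\theta_j)}}
=2nR(s,b).
\]
Here (a) is Lemma~\ref{lem:avg} and (b) is Jensen's inequality. Step (c) is Hadamard's inequality in the basis $\{\phi(\theta_j)\}$: by \eqref{eq:diag}, the matrix $\bK_s+\bA\bD(\theta)\bA^T$ has diagonal entries $y(\theta_j)$, while $\det\bD(\theta)=\prod_jw(\theta_j)$.
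\end{proof}

\begin{theorem}\label{thm:3}
Let $W$ and $V$ be stationary with spectral densities. Then $\bar C_n\leq\bar C$ for every $n$, and $\lim_{n\to\infty}\bar C_n=\bar C$.
\end{theorem}
\begin{proof}
The inequality is trivial if $\av{\log w}=-\infty$. Otherwise it follows from Theorem~\ref{thm:2} and Lemma~\ref{lem:key}. It remains to show that $\liminf_n\bar C_n\geq\bar C$. This is done in the Appendix, by running a finite filter on a long block.
\end{proof}

The Shannon capacity $C$ is the supremum of the rates at which a uniform message can be decoded from $Y^n$ with error probability tending to zero.

\begin{theorem}\label{thm:4}
Let $W$ and $V$ be stationary with spectral densities. Then $C\leq\bar C$.
\end{theorem}
\begin{proof}
Take a code with $2^{n\rho}$ messages and error probability $\epsilon_n$. Fano's inequality, Theorem~\ref{thm:1} and the inequality in Theorem~\ref{thm:3} give
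\[
(1-\epsilon_n)\rho-\frac1n\leq\frac1nI(M;Y^n)\leq\bar C_n\leq\bar C.
\]
Hence every achievable rate is at most $\bar C$.
\end{proof}

\begin{remark}
The coefficients of $b$ are the sums along the diagonals of $\bB$, divided by $n$. The random time shift of \cite{kim05} performs this same averaging implicitly. Convexity in the noise covariance is what allows us to stay within a single block. Convexity properties of Gaussian $n$-block capacities in the noise covariance were studied, for other purposes, by Chen and Yanagi \cite{cy}.
\end{remark}

\begin{remark}\label{rem:class}
Lemma~\ref{lem:key} produces finite filters. So the theorems hold, with the same $\bar C$, for any class of filters between the finite ones and ours.

When $\av{\log w}>-\infty$, one such class consists of the series $b=\sum_{k\geq1}b_ke^{ik\theta}$ with real square-summable coefficients and finite power. This is a standard fact (compare \cite[Sec.~1.2]{sxh}). Write $w+v=|g|^2$ with $g$ outer in the Hardy space $H^2$. Then $e^{-i\theta}bg\in H^1\cap L^2=H^2$. By Beurling's theorem, the polynomial multiples of $g$ are dense in $H^2$ \cite[Ch.~17]{rudin}. Thus $b$ is a limit, in our norm, of polynomials without constant term. Because the weight is even, taking real parts of their coefficients does not increase the error.
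\end{remark}

\section{An Example}
We illustrate Lemma~\ref{lem:key} on the moving average channel simulated in \cite{le}, where $w(\theta)=1+\alpha^2+2\alpha\cos\theta$ and $v=\sigma$. Let $n=2$, so that $\bB$ has the single free entry $B_{21}=\beta$. Then
\[
\bD(\theta)=\begin{bmatrix}1+\alpha^2&\alpha(1+e^{2i\theta})\\ \alpha(1+e^{-2i\theta})&1+\alpha^2\end{bmatrix},
\]
whose average is $\bK_w$. Formula \eqref{eq:pair} gives
\[
b(\theta)=\frac\beta2e^{i\theta},\qquad
s(\theta)=\phi(\theta)^*\bK_s\phi(\theta)+\frac{\beta^2}4w(\theta+\pi).
\]
The feedback gains $0$ and $\beta$ are replaced by their mean. Their fluctuation about the mean reappears in $s$ as a shifted copy of the noise spectrum. The power per symbol spent on feedback noise falls from $\sigma\beta^2/2$ to $\sigma\beta^2/4$, and the remaining power is unchanged.

\section{Conclusion}
For stationary Gaussian noises with spectral densities, the Li--Elia bound follows from a linear regression and the inequalities of Jensen, Hadamard and Fano, all at a fixed block length. An approximation argument is needed only to show that the $n$-block bounds approach the spectral one. Taking $v=0$ gives an equally short proof of Kim's formula for the limit of the Cover--Pombra capacities. We make no claim about whether the bound is achievable when the feedback is noisy.

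\section{Appendix}
\subsection{Proof of Corollary \ref{cor}}
Substitute $\bH=\bK_s+(\bI+\bB)\bK_w(\bI+\bB)^T+\bB\bK_v\bB^T$ in Theorem~\ref{thm:2}. Then \eqref{eq:power} becomes the stated trace constraint. The Schur complement of $\operatorname{diag}(\bK_w^{-1},\bK_v^{-1})$ in the three-by-three block matrix is $\bK_s$, so that matrix is positive semidefinite exactly when $\bK_s\geq0$. (Its off-diagonal blocks appear transposed in \cite{le}.) The two-by-two block matrix has determinant $\det\bK_v^{-1}\det(\bH-\bB\bK_v\bB^T)$, so the objective equals \eqref{eq:block}. \qed

\subsection{The limit in Theorem \ref{thm:3}}
If $\av{\log w}=-\infty$, the pair $(P\bI,0)$ and Lemma~\ref{lem:szego} give
\[
2\bar C_n\geq\log P-\frac1n\log\det\bK_w\to\infty.
\]

Otherwise, fix a feasible $(s,b)$ with $R(s,b)>-\infty$, put $y=s+|1+b|^2w$, and let $0<\epsilon<\frac12$. Following \cite{kim05}, we pass to a finite filter and add a weak white signal. We pay for both by sending only the white signal during an initial part of the block.

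Choose a finite filter $c=\sum_{k=1}^dc_ke^{ik\theta}$ such that, with $y_c=\epsilon P+s+|1+c|^2w$,
\[
\av{s+|c|^2(w+v)}<(1+\epsilon)P,\qquad \av{\log y_c}>\av{\log y}.
\]
This is possible because both inequalities hold at $c=b$, and both left sides are continuous in $c$ for the filter norm. For the second, note that $y_c$ varies continuously in $L^1$ and that $\log$ is Lipschitz on $[\epsilon P,\infty)$.

Let $m=\lceil2\epsilon n\rceil$, with $n$ so large that $d\leq m<n$. Let $N$ and $G$ be zero-mean stationary Gaussian processes with spectra $\epsilon P$ and $s$, independent of each other and of the noises. Set
\[
X_i=\begin{cases}N_i,&1\leq i\leq m,\\ N_i+G_i+\sum_{k=1}^dc_kU_{i-k},&m<i\leq n.\end{cases}
\]
This input has the form $S^n+\bB U^n$, with $\bB$ strictly lower triangular and $S^n$ independent of the noises. Its power per symbol is at most $\epsilon P+(1-2\epsilon)(1+\epsilon)P\leq P$, so the corresponding pair $(\bK_s,\bB)$ is feasible.

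Consider the Gaussian vector $S^n+(\bI+\bB)W^n$. Its last $n-m$ coordinates have covariance $\bT_{n-m}(y_c)$. Given these, its first $m$ coordinates have conditional covariance at least $\epsilon P\,\bI_m$, because they contain the independent summand $N^m$. The numerator in \eqref{eq:block} is therefore at least $(\epsilon P)^m\det\bT_{n-m}(y_c)$. By Theorem~\ref{thm:2} and Lemma~\ref{lem:szego},
\[
\liminf_{n\to\infty}2\bar C_n\geq2\epsilon\log(\epsilon P)+(1-2\epsilon)\av{\log y}-\av{\log w}.
\]
As $\epsilon\to0$, the right side tends to $2R(s,b)$. Taking the supremum over $(s,b)$ gives $\liminf_n\bar C_n\geq\bar C$. \qed

\subsection{Proof of Lemma \ref{lem:szego}}
Let $f_n=\phi^*\bT_n(f)\phi$. Then
\[
\av{\log f}\leq\frac1n\log\det\bT_n(f)\leq\av{\log f_n}.
\]
The left inequality is trivial if $\av{\log f}=-\infty$. Otherwise it is Jensen's inequality for the concave function $\log\det$, applied to $\bT_n(f)=\av{\bD_f}$. The right inequality is Hadamard's inequality in the basis $\{\phi(\theta_j)\}$, averaged over $\theta$.

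In terms of the Fourier coefficients of $f$, we have $f_n(\theta)=\sum_{|k|<n}(1-|k|/n)\hat f(k)e^{ik\theta}$. These are the Fej\'er means of $f$, which converge to $f$ in $L^1$ \cite[Ch.~I]{katz}. Since $\log$ is Lipschitz on $[\delta,\infty)$ for each $\delta>0$,
\[
\limsup_n\av{\log f_n}\leq\lim_n\av{\log(f_n+\delta)}=\av{\log(f+\delta)}.
\]
Let $\delta\downarrow0$ and apply monotone convergence. \qed

\end{document}
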